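# Multi-Fidelity Bayesian Optimization With an Unknown Fidelity Correlation: What Transferable Max-Value Entropy Search Learns

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-fidelity transferable max-value entropy search (MFT-MES) rewards a query, with weight $\beta$, for the information it carries about model parameters shared across tasks. This paper asks whether that reward actually makes the optimizer learn how reliable its simulator is. We consider two fidelity levels, a known input kernel on a finite domain, and an unknown fidelity correlation. With $\beta=0$, learning can stop forever. Every $\beta>0$ restores consistency, but only through rare tasks with extreme objective values. Below a critical correlation, the simulator is used in $\Theta(\log\log n)$ of the first $n$ tasks, and the posterior variance is $\Theta(1/\log n)$. As a result, every fixed weight has regret $n^{1-o(1)}$, measured in max-value information against an optimizer that knows the correlation. A weight of order $\sqrt n$ gives regret $\tilde O(\sqrt n)$, and on an explicit class of instances no weight schedule improves on this exponent. In contrast, drawing one posterior sample per task gives polylogarithmic regret.

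**Index Terms**—Bayesian optimization, multi-fidelity simulation, entropy search, incomplete learning, posterior sampling

## I. Introduction

### A. Context and Scope

A designer who solves many related optimization tasks must decide whether a cheap simulator is worth calling. The answer depends on the correlation between the simulator and the objective. This correlation can be learned only in tasks that query *both*. An optimizer that distrusts the simulator may therefore never collect the evidence that would change its mind.

Zhang, Park, and Simeone [1] proposed MFT-MES, which adds to multi-fidelity max-value entropy search (MF-MES) [2], [3] a bonus for information about the shared parameters. Their analysis treats a simplified single-fidelity scheme, and it *assumes* that the posterior covariance decays as $1/n$ after $n$ tasks.

We ask whether MFT-MES itself learns the fidelity correlation, and how fast. The answer also determines, in our setting, how the best weight scales with the number of tasks, a problem left open in [1].

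### B. Related Work

*Incomplete learning* by Bayesian decision makers is classical [4]. Kolter and Ng [5] showed that exploration bonuses that decay as the reciprocal of a visit count can fail permanently. An information bonus has this decay, so one might expect MFT-MES to fail in the same way. It does not, because Gaussian tasks occasionally offer arbitrarily informative queries. Random contexts are also known to rescue greedy bandit algorithms [6], but there they supply information at a linear rate, and no bonus is needed.

*Information-directed sampling* [7] and its additive form [8] obtain regret upper bounds by trading reward against information. In [8], the weight grows as the square root of the horizon, and the rule optimizes over policies for an entire episode. MFT-MES instead selects one query at a time, and the first query of a task carries no information about the correlation.

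*Posterior sampling* once per episode or task appears in [9], [10]. Polylogarithmic Bayes regret under smooth priors goes back to Lai [11].

Within Bayesian optimization, reference [12] combines optimization with active hyperparameter learning, reference [13] protects against unreliable simulators, and reference [14] shows that correlations are hard to estimate from a given design. We are not aware of previous rates for the designs that MFT-MES generates.

### C. Main Contributions

- We prove that every $\beta>0$ gives a consistent posterior, and we find its exact order of convergence below the critical correlation (Theorem 1).
- We prove that every fixed weight has nearly linear regret (Theorem 2).
- We bound the regret by $\tilde O(\beta+n/\beta)$. On an explicit class of instances, we prove a matching lower bound that extends to all weight schedules (Theorem 3).
- We prove that posterior sampling, without any bonus, has polylogarithmic regret (Theorem 4).

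### D. Organization

Sec. II defines the problem. Sec. III studies a single task, and Sec. IV studies inference across tasks. Sec. V states the theorems, and Sec. VI concludes. Proofs are in the Appendix.

## II. Problem Definition and Preliminaries

### A. Sequential Two-Fidelity Optimization

We use the model of [1] with two fidelity levels. The domain $\mathcal X$ is finite. The input kernel matrix $K$ is known and positive definite, with unit diagonal and positive entries. These conditions hold for the kernel $\exp(-\|\psi(x)-\psi(x')\|^2)$ of [1] whenever $\psi$ is injective.

Given $\rho$, the tasks are i.i.d. centered Gaussian processes with

$$\operatorname{Cov}\big(f^{(m)}(x),f^{(m')}(x')\big)=\rho^{|m-m'|}K(x,x'),\qquad m,m'\in\{1,2\}.$$

Here $f^{(1)}$ is the simulator, $f^{(2)}$ is the objective, and $f^*=\max_xf^{(2)}(x)$. The correlation $\rho$, written $e^{-\gamma}$ in [1], is unknown. Its prior density is supported on $\mathcal I=[\rho_-,\rho_+]\subset(0,1)$, where it is bounded above and away from zero.

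A query $q=(x,m)$ returns $f^{(m)}(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. It costs $\lambda^{(m)}$, where $0<\lambda^{(1)}<\lambda^{(2)}$. As in [1, Algorithm 2], a task continues while some of its budget $\Lambda$ remains. It thus has at most $T=\lceil\Lambda/\lambda^{(1)}\rceil$ rounds.

A *history* $h$ lists the queries made so far in the current task, together with their observations $\mathbf y_h$. A history is *high* if it contains no simulator query. A task is *mixed* if it uses both fidelity levels.

### B. Acquisition Function

The MF-MES acquisition function is

$$\alpha_\rho(h,q)=I(f^*;y\mid\rho,h)/\lambda^{(m)},$$

where $y$ is the response to $q$. Let $\pi$ be the exact posterior of $\rho$ given all data so far. MFT-MES selects the query that maximizes

$$\mathbb E_\pi[\alpha_\rho(h,q)]+\beta\,B(h,q)/\lambda^{(m)}.\tag{1}$$

Ties follow a fixed order, with high-fidelity queries first. We allow any measurable bonus, determined by $(\pi,h,q)$, such that

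$$I(\rho;y)\le B(h,q)\le\tfrac12\log\operatorname{Var}(y)-\tfrac12\mathbb E_\pi\log\operatorname{Var}(y\mid\rho),\tag{2}$$

where all terms are conditioned on the data. The left side is the exact transferable information. The right side is the maximum-entropy bound of [1], with the noise variance retained in both terms. The choice $\beta=0$ gives the Continual MF-MES scheme of [1].

### C. Regret

We measure the max-value information per unit cost that is lost by not knowing $\rho$:

$$\mathcal R_n=\mathbb E\sum_{i=1}^n\sum_t\Big[\max_q\alpha_\rho(h_{i,t},q)-\alpha_\rho(h_{i,t},q_{i,t})\Big].$$

Here $h_{i,t}$ precedes the $t$-th query $q_{i,t}$ of task $i$, and the expectation includes the prior. MF-MES with known $\rho$ has zero regret.

Positive constants $c,C$ may change from line to line. They depend on the instance, and also on $\beta$ in the proofs of Theorems 1 and 2. A tilde on $O,\Omega,\Theta$ hides factors $(\log n)^{\pm C}$.

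## III. Single-Task Optimization and the Critical Correlation

At a high history, the values $\alpha_\rho(h,(x,2))$ do not depend on $\rho$. Denote their maximum by $\bar\alpha(h)$, and define the relative value of a simulator query as

$$r_\rho(h,x)=\alpha_\rho(h,(x,1))/\bar\alpha(h).$$

Fix a compact interval $\mathcal I'\subset(0,1)$ whose interior contains $\mathcal I$.

**Lemma 1 (Task term).**

(a) For $\rho\in\mathcal I'$, we have $0\le\alpha_\rho\le C$ and $\sum_x\alpha_\rho(h,(x,2))\ge c$. If $h$ has no high-fidelity query, this $c$ does not depend on $\Lambda$.

(b) If $h$ is high, then $r_\rho(h,x)/\rho^2$ is nondecreasing on $(0,1]$ and is at most $\lambda^{(2)}/\lambda^{(1)}$.

(c) The map $\rho\mapsto\alpha_\rho(h,q)$ is $C(1+\|\mathbf y_h\|)$-Lipschitz on $\mathcal I'$. Moreover, there is a measure $\nu_h$ of mass at most $C(1+\|\mathbf y_h\|^2)$ with the following property. If $\rho,\hat\rho\in\mathcal I$, $|\rho-\hat\rho|\le\varepsilon$, and $\hat q$ maximizes $\alpha_{\hat\rho}(h,\cdot)$, then

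$$\max_q\alpha_\rho(h,q)-\alpha_\rho(h,\hat q)\le\varepsilon\,\nu_h([\rho-\varepsilon,\rho+\varepsilon]).\tag{3}$$

By part (b), each high history has a threshold

$$\tau(h)=\sup\{\rho\in(0,1]:\max_xr_\rho(h,x)\le1\},$$

above which MF-MES calls the simulator.

The *reference run* of a task always selects the best high-fidelity query. Its law does not depend on $\rho$. Every scheme in this paper follows it until its first simulator call. Let $\tau$ be the smallest threshold among the decision histories of the reference run. The *critical correlation* is $\rho_c=\operatorname{ess\,inf}\tau$. Almost surely, at every history of the reference run,

$$r_\rho(h,x)\le(\rho/\rho_c)^2\le1-(\rho_c-\rho)\qquad\text{for }\rho\le\rho_c.\tag{4}$$

## IV. Bayesian Learning of the Fidelity Correlation

After $n$ tasks, let $\pi_n$ be the posterior density, $v_n$ its variance, $\ell_n$ the log-likelihood, and $k_n$ the number of mixed tasks. We write $v$ for the variance of the current posterior $\pi$.

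For a given query list, the observations $\mathbf y$ of a task have covariance $\Sigma_0+\rho\Sigma_1$, where $\Sigma_1$ contains the cross-fidelity entries. Adaptivity does not change the likelihood, so only mixed tasks affect the posterior. Define

$$J_n=\sum_{\text{tasks }i\le n}\|\Sigma_1\Sigma_0^{-1}\mathbf y\|^2 .$$

A *switch* is the first query in a task whose fidelity differs from that of the preceding queries. Its response has the law

$$y\mid\rho,h\sim\mathcal N\big(\rho\mu,\;1+\sigma^2-\rho^2u\big).\tag{5}$$

Here $\mu$ and $1-u$ are the usual Gaussian process posterior mean and variance at $x$ for the fidelity used so far. Conditioning on a single observation shows that $u\ge u_0:=\min_{x,x'}K(x,x')^2/(1+\sigma^2)>0$.

**Lemma 2 (Bonus and likelihood).**

(a) If $h$ and $q$ together use one fidelity level, then $B=0$. In all cases, $B\le C(1+\|\mathbf y_h\|^2)v$.

(b) A switch satisfies

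$$\log\frac{|\mu|}{\|\pi\|_\infty}-C\le B\le\tfrac12\log(1+C\mu^2v)+Cv.\tag{6}$$

If $\mu\in[1,2]$, it also satisfies $B\ge cv$.

(c) On $\mathcal I'$, we have $cJ_n-Ck_n\le-\ell_n''\le CJ_n$.

**Lemma 3 (Estimation).** For any querying scheme, there are estimators $\hat\rho_k\in\mathcal I$, available after the $k$-th mixed task, such that for all $\rho\in\mathcal I$ and $\varepsilon>0$,

$$\mathbb P\big(k\text{ mixed tasks occur and }|\hat\rho_k-\rho|>\varepsilon\mid\rho\big)\le2e^{-ck\varepsilon^2}.$$

## V. Theoretical Analysis

### A. Technical Assumptions

The following two assumptions are in force throughout.

**Assumption 1 (The simulator may or may not be useful).** We have $\rho_-<\rho_c<\rho_+$.

Lemma 1(b) and lower semicontinuity of mutual information at $\rho=1$ give $\sqrt{\lambda^{(1)}/\lambda^{(2)}}\le\rho_c\le\tau(\emptyset)<1$. Hence, for every kernel, Assumption 1 holds if the prior is wide enough.

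**Assumption 2 (Sufficient budget).** We have $\Lambda>\lambda^{(2)}$. For every $\beta\ge0$ and every initial distribution $\pi$ on $\mathcal I$, including point masses, rule (1) makes at least one high-fidelity query per task.

This holds for all large $\Lambda$. Before the first high-fidelity query, a point already simulated $j$ times has zero bonus and task term at most $1/(2j\lambda^{(1)})$. By Lemma 1(a), some high-fidelity query scores at least a constant independent of $\Lambda$. The number of initial simulator queries is therefore bounded.

Under Assumption 2, a task is mixed exactly when it calls the simulator.

**Definition 1 (Screening instance).** An instance is *screening* if $\sup r_{\rho_+}(h,x)<1$, where the supremum is over all $x$ and all nonempty high histories $h$.

In a screening instance, MF-MES uses the simulator only in tasks that begin with it, and $\rho_c=\tau(\emptyset)$. Early concentration of simulator calls has been observed empirically [15]. Appendix A constructs screening instances on every finite domain.

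### B. Convergence of the Posterior

**Theorem 1 (Learning rate of MFT-MES).**

(i) If $\beta=0$, then almost surely on $\{\rho<\rho_c\}$ the posterior stops changing after finitely many tasks.

(ii) If $\beta>0$, then $\pi_n$ converges almost surely to the point mass at $\rho$. Almost surely on $\{\rho<\rho_c\}$,

$$k_n=\Theta(\log\log n),\qquad v_n=\Theta(1/\log n).$$

The mechanism is the following. Once the simulator is distrusted, the bonus prevails only when $\mu^2$ is of order $1/v$. Among $n$ tasks, the largest available $\mu^2$ is of order $\log n$. Each resulting call multiplies the posterior precision by at least a constant factor greater than one.

Thus, the $1/n$ rate assumed in [1] for the simplified scheme does not extend to MFT-MES. Slow learning might seem harmless when the simulator is poor. However, a good simulator that has been underestimated is neglected in the same way.

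### C. Regret Analysis

**Theorem 2 (Fixed weight).** If $\beta=0$, then $\mathcal R_n=\Theta(n)$. For every fixed $\beta>0$, we have $\mathcal R_n=o(n)$ and

$$\mathcal R_n=n^{1-o(1)}.$$

**Theorem 3 (Optimal weight).**

(i) Uniformly over constant weights $\beta\in[1,n]$,

$$\mathcal R_n=\tilde O(\beta+n/\beta).$$

(ii) Suppose that the instance is screening and that task $i$ uses a deterministic weight $\beta_i\ge0$, which may depend on $n$. Let $b$ be the largest integer such that at least $b$ of $\beta_1,\dots,\beta_n$ are at least $b$. Then, uniformly over schedules,

$$\mathcal R_n=\tilde\Omega\Big(b+\frac n{b+1}\Big).$$

For a constant weight in $[1,n]$, we have $b=\lfloor\beta\rfloor$. On screening instances, the best constant weight and the best regret over all schedules are therefore both $\tilde\Theta(\sqrt n)$.

This loss is avoidable. Define *Sampled MF-MES* as follows. At the start of each task, draw $\tilde\rho$ from the posterior, and maximize $\alpha_{\tilde\rho}$ throughout that task.

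**Theorem 4 (Posterior sampling).** Sampled MF-MES has $\mathcal R_n=O((\log n)^C)$, whether or not the instance is screening.

## VI. Conclusion

The transferable-information bonus removes incomplete learning for every positive weight. However, a fixed weight leaves the regret nearly linear, and tuning reaches only the exponent $1/2$ in the worst case. One posterior sample per task achieves polylogarithmic regret without tuning.

These results concern two fidelity levels, a known input kernel, exact posteriors, and exact max-value information. They bound the loss in the acquisition objective, and they do not bound simple regret. Unknown input kernels, particle approximations, and data-dependent weights remain open.

## Appendix

There are finitely many query lists, and all observation covariances lie between $\sigma^2I$ and $(T+\sigma^2)I$. Hence, the first two $\rho$-derivatives of posterior means are $O(\|\mathbf y_h\|)$, and those of posterior covariances are $O(1)$.

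Given $\rho$ and the earlier tasks, the norm of a task's observation vector has uniformly sub-Gaussian tails. The first observation of each task has the conditional law $\mathcal N(0,1+\sigma^2)$.

### A. Proof of Lemma 1 and Existence of Screening Instances

*Part (a).* Data processing gives $I(f^*;y)\le\frac12\log(1+\sigma^{-2})$.

Let $\Gamma$ be the covariance of $f^{(2)}$ given $(\rho,h)$, and let $p$ be the law of its maximizer. If $h$ has $t$ high-fidelity queries, conditioning further on all of $f^{(1)}$ gives

$$\Gamma\succeq\big((1-\rho^2)^{-1}K^{-1}+t\sigma^{-2}I\big)^{-1}\succeq cI .$$

Gaussian integration by parts gives $\operatorname{Cov}(f^*,f^{(2)}(x))=(\Gamma p)_x$. The largest of these covariances is at least $p^{\mathsf T}\Gamma p\ge c$. The Gaussian Poincaré inequality gives $\operatorname{Var}f^*\le1$. Since $y$ is Gaussian, linear prediction yields

$$I(f^*;y)\ge\frac{\operatorname{Cov}(f^*,y)^2}{2(1+\sigma^2)},\tag{7}$$

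which proves (a).

*Part (b).* We use the Gaussian strong data-processing inequality [16]. If $U-A-A'$ is a Markov chain and $(A,A')$ is Gaussian with squared correlation $\kappa$, then $I(U;A')\le\kappa I(U;A)$. Indeed, the conditional entropy power inequality and convexity give

$$e^{-2I(U;A')}\ge\kappa e^{-2I(U;A)}+1-\kappa\ge e^{-2\kappa I(U;A)}.$$

At a high history, a simulator response divided by $\rho$ equals $f^{(2)}(x)$ plus independent Gaussian noise of variance $w_\rho=(1+\sigma^2)/\rho^2-1$. The case $\rho=1$ is a high-fidelity response. For $\rho\le\rho'$, the response at $\rho$ can be obtained from the response at $\rho'$ by adding noise. Therefore,

$$\frac{r_\rho(h,x)}{r_{\rho'}(h,x)}\le\frac{\Gamma_{xx}+w_{\rho'}}{\Gamma_{xx}+w_\rho}\le\frac{1+w_{\rho'}}{1+w_\rho}=\frac{\rho^2}{\rho'^2}.\tag{8}$$

Together with $r_1\le\lambda^{(2)}/\lambda^{(1)}$, this proves (b).

*Part (c).* Set $D=1+\|\mathbf y_h\|$, fix $\rho_0$, and let $\varphi=\log p_{\rho_0}(y\mid f^*)$. We have $\varphi\le-\frac12\log(2\pi\sigma^2)$ and

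$$\mathbb P_{\rho_0}\big(\varphi-\log p_{\rho_0}(y)<-s\big)\le e^{-s}.$$

Hence $\mathbb E_{\rho_0}\varphi^2\le C$. Nonnegativity of relative entropy gives the variational bound of [17],

$$\lambda^{(m)}\alpha_\rho(h,q)\ge H_\rho(y)+\mathbb E_\rho\varphi,\tag{9}$$

with equality at $\rho_0$.

Let $p_\rho$ be the Gaussian density of $(f^{(2)},y)$ given $(\rho,h)$. Its covariance is uniformly positive definite. For $|\rho-\rho_0|\le c/D$, the ratio $p_\rho/p_{\rho_0}$ has a bounded fourth moment under $p_{\rho_0}$. For $j=1,2$, the ratio $\partial_\rho^jp_\rho/p_\rho$ is a polynomial of degree at most $2j$ in the centered vector, with coefficients $O(D^j)$.

By Hölder's inequality, the $j$-th derivative of the right side of (9) is thus $O(D^j)$ on this neighborhood. The neighborhood size is uniform in $\rho_0$. It follows that $\alpha_\rho(h,q)$ is $CD$-Lipschitz and that

$$g_q(\rho)=\alpha_\rho(h,q)+CD^2\rho^2$$

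is convex.

Let $g=\max_qg_q$, and let $\nu_h=g''$ on the interior of $\mathcal I'$. Its mass is $O(D^2)$. A subgradient $s$ of $g_{\hat q}$ at $\hat\rho$ is also a subgradient of $g$ there. Consequently,

$$g(\rho)-g_{\hat q}(\rho)\le g(\rho)-g(\hat\rho)-s(\rho-\hat\rho)\le\varepsilon\,\nu_h([\rho-\varepsilon,\rho+\varepsilon]).\qquad\blacksquare$$

*Screening instances.* Fix $\rho_0\in(\rho_-,\rho_+)$. Take $\sigma$ small and any admissible $K$ whose entries are all at least $\sqrt{1-\sigma^2}$. Choose the cost ratio so that $\max_xr_{\rho_0}(\emptyset,x)=1$. Then $\tau(\emptyset)=\rho_0$. By (7) and (8),

$$\frac{\rho_0^2(1-\sigma^2)}{(1+\sigma^2)\log(1+\sigma^{-2})}\le\frac{\lambda^{(1)}}{\lambda^{(2)}}\le\rho_0^2 .$$

At any nonempty high history, $\Gamma_{xx}\le2\sigma^2$. The first inequality in (8), with $\rho'=1$, gives

$$r_{\rho_+}(h,x)\le\frac{\lambda^{(2)}}{\lambda^{(1)}}\cdot\frac{3\sigma^2}{1-\rho_+^2}=O\big(\sigma^2\log(1/\sigma)\big)<1 .$$

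Any sufficiently large budget completes the instance.

### B. Proofs of Lemmas 2 and 3

*Lemma 2(a) and (b).* With one fidelity level, the predictive law does not depend on $\rho$, so both sides of (2) vanish.

In general, let $\bar y_\rho$ and $s_\rho^2\ge\sigma^2$ be the predictive mean and variance. The right side of (2) equals

$$\tfrac12\log\Big(1+\frac{\operatorname{Var}_\pi\bar y_\rho}{\mathbb E_\pi s_\rho^2}\Big)+\tfrac12\big(\log\mathbb E_\pi s_\rho^2-\mathbb E_\pi\log s_\rho^2\big).$$

The second term is at most $C\operatorname{Var}_\pi(s_\rho^2)\le Cv$. Also, $\operatorname{Var}_\pi\bar y_\rho$ is at most $C\|\mathbf y_h\|^2v$, and it equals $\mu^2v$ at a switch. This proves both upper bounds.

Integrating (5) against $\pi$ bounds the density of $y$ by $C\|\pi\|_\infty/|\mu|$. Since $H(y\mid\rho)\le C$, the lower bound in (6) follows.

If $\mu\in[1,2]$, then $\mathbb P(y>0\mid\rho)$ has derivative at least $c$ in $\rho$. Pinsker's inequality gives $I(\rho;y)\ge2\operatorname{Var}_\pi\mathbb P(y>0\mid\rho)\ge cv$.

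*Lemma 2(c).* Let $b_j$ be the eigenvalues of $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$, and let $z_j$ be the coordinates of $\Sigma_0^{-1/2}\mathbf y$ in its eigenbasis. A mixed task contributes to $-\ell_n''$ the amount

$$\sum_j\frac{b_j^2z_j^2}{(1+\rho b_j)^3}-\frac12\sum_j\frac{b_j^2}{(1+\rho b_j)^2}.$$

We have $1+\rho b_j\in[c,C]$, and $\sum_jb_j^2z_j^2$ is within constant factors of $\|\Sigma_1\Sigma_0^{-1}\mathbf y\|^2$. Summing over tasks proves the claim. $\blacksquare$

*Lemma 3.* At the $j$-th switch, set $W_j=y/\mu$ if $\mu^2\ge u_0/2$, and set $W_j=-y^2$ otherwise. By (5), the conditional mean $e_j(\rho)$ of $W_j$ is either $\rho$ or $\rho^2(u-\mu^2)-1-\sigma^2$. In both cases, $e_j'\ge c$ on $\mathcal I$. The variables $W_j-e_j(\rho)$ are uniformly sub-exponential martingale differences.

Let $\hat\rho_k$ minimize $|\sum_{j\le k}(W_j-e_j(\cdot))|$ over $\mathcal I$. Then

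$$ck|\hat\rho_k-\rho|\le2\Big|\sum_{j\le k}(W_j-e_j(\rho))\Big|.$$

Bernstein's martingale inequality proves the claim for $\varepsilon\le1$, and larger $\varepsilon$ is trivial. $\blacksquare$

### C. Proof of Theorem 1

On $\{k_n\to\infty\}$, Lemma 3 gives $\hat\rho_k\to\rho$ almost surely. On this event, $\rho$ is a function of the data, so martingale convergence implies that $\pi_n$ converges to the point mass at $\rho$.

Suppose in addition that $\Delta=\rho_c-\rho>0$. By (4), the boundedness of $r$, and the bound $\bar\alpha\ge c$, for all large $n$ we have

$$\int\alpha_{\rho'}(h,(x,1))\,\pi_n(\rho')\,d\rho'\le\bar\alpha(h)-c\Delta\tag{10}$$

along the reference run. Constants in this proof do not depend on $\Delta$, although the time from which a bound holds may.

For $\beta=0$, inequality (10) forbids further simulator calls, which contradicts $k_n\to\infty$. This proves (i). Now fix $\beta>0$.

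*Step 1: Consistency.* If $k_n$ were bounded, the posterior would eventually be a fixed bounded density. Consider the second round of a task whose first observation is $y_1$. Switching at the same point has $\mu=y_1/(1+\sigma^2)$. The first observations are almost surely unbounded, so (6) makes the score of this switch arbitrarily large. Every non-switch scores at most $C$, which is a contradiction. Hence $k_n\to\infty$, and consistency follows.

*Step 2: Shape of the posterior.* Assume from now on that $\rho_-<\rho<\rho_c$. Let $n_j$ be the index of the $j$-th mixed task, and let $\mu_j$ be the value of $\mu$ at its switch. Write $J_{(j)}=J_{n_j}$ and $v_{(j)}=v_{n_j}$.

By (10), all late tasks start at high fidelity, and a switch requires $B\ge c\Delta$. Since $v_n\to0$, inequality (6) gives, for large $j$,

$$\mu_j^2\,v_{(j-1)}\ge c\Delta.\tag{11}$$

In such a task, the coordinate of $\Sigma_1\Sigma_0^{-1}\mathbf y$ at the switch is the posterior mean of $f^{(2)}(x)$ given all high-fidelity observations of that task. Let $\xi_j$ collect the standardized innovations, under the true $\rho$, from the switch onward. For each fixed query list, the tower property shows that this coordinate equals $\mu_j$ plus a linear form in $\xi_j$ of norm at most one. The identity is algebraic, so it also holds for the adaptively chosen list. Therefore,

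$$J_{(j)}-J_{(j-1)}\ge\mu_j^2/2-\|\xi_j\|^2.\tag{12}$$

After padding to length $T$, the vectors $\xi_j$ are i.i.d. standard Gaussian. Almost surely, $\sum_{j\le k}\|\xi_j\|^2=O(k)$ and $\|\xi_j\|^2=O(\log j)$. By (11), $\mu_j^2\to\infty$, so (12) gives $J_{(j)}/j\to\infty$. Lemma 2(c) then yields $cJ_n\le-\ell_n''\le CJ_n$ for large $n$.

By strong concavity, the posterior concentrates around the maximizer $\rho_n^\circ$ of $\ell_n$ on $\mathcal I$. Hence $\rho_n^\circ\to\rho$, and $\rho_n^\circ$ is eventually interior. Taylor's theorem and the bounds on the prior give, for $\rho'\in\mathcal I$,

$$c\sqrt{J_n}\,e^{-CJ_n(\rho'-\rho_n^\circ)^2}\le\pi_n(\rho')\le C\sqrt{J_n}\,e^{-cJ_n(\rho'-\rho_n^\circ)^2}.\tag{13}$$

In particular, $c/J_n\le v_n\le C/J_n$.

*Step 3: Upper bounds on $J_n$ and $k_n$.* Almost surely, the observations of task $n$ satisfy $\|\mathbf y\|^2\le C\log n$ for all large $n$. By (11),

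$$c\Delta J_{(j-1)}\le\mu_j^2\le C\log n_j.$$

Since also $J_{(j)}-J_{(j-1)}\le C\log n_j$, we obtain

$$J_n\le(C/\Delta)\log n.\tag{14}$$

Moreover, (12) and $\|\xi_j\|^2=o(J_{(j-1)})$ give $J_{(j)}\ge(1+c\Delta)J_{(j-1)}$ for large $j$. Together with (14), this shows that $k_n=O(\log\log n)$.

*Step 4: Lower bounds on $J_n$ and $k_n$.* By the Borel–Cantelli lemma, for all large $n$ some task $i\in(n/2,n]$ has $y_1^2\ge(1+\sigma^2)\log n$. By (6) and (13), switching at the same point in its second round has bonus at least $\frac12\log(\log n/J_{i-1})-C$. There are two cases.

- If the selected second query is not a switch, this bonus is at most $C$. Hence $J_{i-1}\ge c\log n$.
- If it is a switch, its bonus is smaller by at most $C$. Then (6) gives $J_{i-1}+\mu^2\ge c\log n$, and (12) gives $J_i\ge(J_{i-1}+\mu^2)/2$.

In both cases $J_n\ge c\log n$, so $v_n=\Theta(1/\log n)$. Finally,

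$$c\log(n_{j+1}-1)\le J_{(j)}\le(C/\Delta)\log n_j.$$

It follows that $\log\log n_j=O(j)$, that is, $k_n=\Omega(\log\log n)$. $\blacksquare$

### D. Proof of Theorem 2

Fix a small $\delta>0$. By the definition of $\rho_c$, there are $L,\eta>0$ such that the following event has probability at least $\eta$: the reference run has $\|\mathbf y\|\le L$, and at one of its histories

$$\max_x\alpha_{\rho_c+\delta}(h,(x,1))\ge\bar\alpha(h)+\eta .$$

This event is independent of $\rho$ and of the earlier tasks. If task $n+1$ follows the reference run on this event, Lemma 1(b) shows that its expected regret, given the past data, is at least

$$\eta^2\,\pi_n([\rho_c+\delta,\rho_c+2\delta]).\tag{15}$$

*Case $\beta=0$.* On $\{\rho<\rho_c\}$, the posterior freezes at a positive density, and all later tasks use the same policy. That policy calls the simulator with probability zero, by the conditional Borel–Cantelli lemma. Thus (15) applies and is eventually a positive constant. Fatou's lemma gives $\mathcal R_n=\Omega(n)$. Lemma 1(a) gives $\mathcal R_n=O(n)$.

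*Case $\beta>0$.* Consider the event $\{\rho_c-2\delta<\rho<\rho_c-\delta\}$. By (10), Lemma 2(a), and $v_n\to0$, late tasks follow the reference run whenever its observations have norm at most $L$. By (13) and (14), for large $n$,

$$\pi_n([\rho_c+\delta,\rho_c+2\delta])\ge c\delta\,e^{-C\delta^2J_n}\ge c\delta\,n^{-C\delta},$$

where $C$ does not depend on $\delta$. Fatou's lemma and summation give $\mathcal R_n=\Omega(n^{1-C\delta})$ for every small $\delta$.

For the upper bound, let $q$ be the selected query, and let $\hat q$ be any query determined by the data. By (1),

$$\mathbb E_\pi[\alpha_\rho(h,\hat q)-\alpha_\rho(h,q)]\le\min\{C,\ \beta B(h,q)/\lambda^{(1)}\}.\tag{16}$$

Take $\hat q$ to be optimal at the mean of $\pi_n$. The Lipschitz bound in Lemma 1(c), Lemma 2(a), and the Cauchy–Schwarz inequality bound the expected regret of task $n+1$ by $C\sqrt{\mathbb Ev_n}$. This tends to zero by Theorem 1. $\blacksquare$

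### E. Proof of Theorem 3

*Step 1: Finite-horizon estimates.* Set $L=C\sqrt{\log n}$ and $\varepsilon_k=C\sqrt{\log n/(k+1)}$, and choose $\hat\rho_0\in\mathcal I$ arbitrarily. For any scheme, the following statements hold throughout the first $n$ tasks on an event $\mathcal G$ of probability $1-O(n^{-5})$.

1. Every task has $\|\mathbf y\|\le L$.
2. While exactly $k$ mixed tasks are complete, $|\hat\rho_k-\rho|\le\varepsilon_k$, and the posterior has mass at most $1/n$ outside $[\hat\rho_k-\varepsilon_k,\hat\rho_k+\varepsilon_k]$.
3. For all $i,k\le n$, we have $\ell_i(\rho\pm c/\sqrt{k+1})-\ell_i(\rho)\le8\log n$.

The first statement follows from Gaussian tails, and the second from Lemma 3 and Markov's inequality. The third follows because likelihood ratios have mean one. There, $c$ is small enough to keep the arguments in $\mathcal I'$.

On $\mathcal G$, the second statement gives $v\le2\varepsilon_k^2$ in every round.

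At the start of a task, Lemma 2(c) gives $|\ell''|=\tilde O(k+1)$. The third statement and Taylor's theorem then give $|\ell'|=\tilde O(\sqrt{k+1})$ at $\rho$, and hence within $3\varepsilon_k$ of $\rho$. Each point of $\mathcal I$ within $2\varepsilon_k$ of $\rho$ therefore lies in a subinterval of length $\tilde\Omega((k+1)^{-1/2})$ on which the posterior density varies by at most a constant factor. So the density at these points is $\tilde O(\sqrt{k+1})$. They carry posterior mass at least $1/2$. Thus, on $\mathcal G$, at the start of each task,

$$v=\tilde\Theta\big(1/(k+1)\big).\tag{17}$$

Suppose that a task has weight at least $\beta$ and that $y_1/(1+\sigma^2)\in[1,2]$. By Lemma 2(b), its second query is a switch whenever $\beta v\ge C$. By (17), there is a threshold

$$k^*(\beta)=\lfloor c\beta/(\log n)^C\rfloor$$

such that, on $\mathcal G$, every such task starting with $k<k^*(\beta)$ is mixed. The events $y_1/(1+\sigma^2)\in[1,2]$ are i.i.d. across tasks, independent of $\rho$, and have positive probability.

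*Step 2: Upper bound.* By Step 1, the expected number of tasks starting with $k<k^*(\beta)$ is $O(\beta)$. Each has bounded regret.

In the remaining tasks, apply (16) with $\hat q$ optimal at $\hat\rho_k$. The selected query has a nonzero bonus only in mixed tasks. On $\mathcal G$, that bonus is $\tilde O(1/(k+1))$. The right sides of (16) therefore sum to $\tilde O(\beta)$ in expectation.

It remains to bound the regret of $\hat q$. On $\mathcal G$, inequality (3) applies with $\varepsilon=\varepsilon_{k^*(\beta)}=\tilde O(\beta^{-1/2})$. Given $\rho$ and the earlier tasks, the observations for each query list have density at most $C$. Define the deterministic measure

$$\nu=\sum_{\text{query lists}}\int_{\|\mathbf y_h\|\le L}\nu_h\,d\mathbf y_h ,$$

which has mass $\tilde O(1)$. Per task, the expected regret of $\hat q$ on $\mathcal G$ is at most

$$C\varepsilon\int_{\mathcal I}\nu([\rho-\varepsilon,\rho+\varepsilon])\,d\rho=\tilde O(\varepsilon^2)=\tilde O(1/\beta).$$

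The complement of $\mathcal G$ contributes $o(1)$ in total. This proves (i).

*Step 3: Cost of calling a poor simulator.* If $\rho\le(\rho_-+\rho_c)/2$, inequality (4) shows that each mixed task incurs regret at least $c$ at its first simulator call. Apply Step 1 to $b$ tasks with weights at least $b$. With probability bounded away from zero, $\rho$ lies in this range and $k_n\ge\min\{k^*(b),cb\}$.

Hence $\mathcal R_n=\tilde\Omega(b)$ whenever $k^*(b)\ge1$. Otherwise $b=\tilde O(1)$, and the bound in the next step dominates.

*Step 4: Cost of abandoning a good simulator.* Call a task *eager* if its first query is to the simulator. This is determined by the posterior alone, since the first bonus is zero. Eager tasks are mixed, so at most one occurs for each value of $k$.

In a screening instance, a non-eager mixed task requires $\beta_iB\ge c$ at its switch. On $\mathcal G$, this forces $k+1=\tilde O(\beta_i)$. At most $b$ weights are at least $b+1$. Thus, on $\mathcal G$, the number of non-eager mixed tasks is bounded by a deterministic number $G=\tilde\Theta(b+1)$, which we may take to be at least one.

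Set $\Delta=c/\sqrt{G\log n}$ and $\mathcal I_0=[\rho_c-2\Delta,\rho_c-\Delta]$, with $c$ small enough that $\mathcal I_0$ and $\mathcal I_0+3\Delta$ lie in $\mathcal I$.

We next count eager tasks given $\rho\in\mathcal I_0$. By (4) and the Lipschitz bound at the empty history, an eager task requires

$$\mathbb E_\pi(\rho-\rho_c)_+\ge c\,\mathbb E_\pi(\rho_c-\rho)_+\ge c\Delta\,\pi(\mathcal I_0).$$

Let $A_k$ be the event that an eager task starts after exactly $k$ mixed tasks and that $\hat\rho_k\le\rho_c-\Delta/2$. This event is determined by the data available at that start. Averaging the last display over $A_k$ and applying Lemma 3 gives

$$\mathbb P(A_k,\ \rho\in\mathcal I_0)\le\frac C\Delta\int_0^\infty s\,e^{-ck(s+\Delta/2)^2}ds\le\frac{C}{k\Delta}e^{-ck\Delta^2}.$$

Given $\rho\in\mathcal I_0$, Lemma 3 also bounds the probability of $\hat\rho_k>\rho_c-\Delta/2$ by $2e^{-ck\Delta^2}$. We have $\mathbb P(\rho\in\mathcal I_0)\ge c\Delta$. Summing over $k\ge\Delta^{-2}$, and bounding the earlier terms by one, shows that the conditional expected number of eager tasks is at most $C/\Delta^2$.

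Let $P_\rho$ be the law of the data from $n$ tasks. The chain rule for relative entropy gives

$$\mathrm{KL}(P_\rho\|P_{\rho+3\Delta})\le C\Delta^2\,\mathbb E_\rho\sum_{\text{mixed tasks}}(1+\|\mathbf y\|^2).$$

Average over $\rho\in\mathcal I_0$. Eagerness is decided before a task begins, so eager tasks contribute $O(\Delta^{-2})$ to the expectation. Non-eager tasks contribute $O(G\log n)$ on $\mathcal G$. Outside $\mathcal G$ they contribute $o(1)$, by the Cauchy–Schwarz inequality. The average divergence is therefore at most $C$.

The Bretagnolle–Huber inequality [18] states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. Apply it to the event that task $i$ is eager. Under $\rho\in\mathcal I_0$, an eager task loses at least $c\Delta$ in its first round, by (4). Under $\rho+3\Delta$, a non-eager task loses at least $c\Delta$ there, by Lemma 1(b) and $\tau(\emptyset)=\rho_c$.

Integrating over $\mathcal I_0$ and using Jensen's inequality, every task has expected regret at least $c\Delta^2$. Hence $\mathcal R_n\ge cn\Delta^2=\tilde\Omega(n/(b+1))$. $\blacksquare$

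### F. Proof of Theorem 4

Group the tasks into $O(\log n)$ blocks. Block $j$ consists of the tasks that start with $2^j\le k+1<2^{j+1}$, so it contains at most $2^j$ mixed tasks. It suffices to bound the regret of each block by $\tilde O(1)$.

Given the past data, $\rho$ and $\tilde\rho$ are i.i.d. By Lemma 3, there is $\varepsilon=\tilde O(2^{-j/2})$ such that tasks of the block with $|\tilde\rho-\rho|>\varepsilon$ contribute $o(1)$ in total. Call the other tasks *accurate*. Histories with $\|\mathbf y_h\|>L=C\sqrt{\log n}$ also contribute $o(1)$, and we discard them.

The threshold $\tau$ of a task is independent of $(\rho,\tilde\rho)$ and of the past. Almost surely, the task is mixed exactly when $\tau<\tilde\rho$, and it has zero regret when $\tau\ge\max\{\rho,\tilde\rho\}$.

Let $F(s)=\mathbb P(\tau<s)$. Let $U_1$ and $U_2$ be the sets of points within $\varepsilon$ and $2\varepsilon$, respectively, of one of the quantiles

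$$\inf\{s:F(s)\ge2^{-l}\},\qquad0\le l\le1+\log_2n .$$

*Case $\rho\in U_1$.* An accurate task has $\rho,\tilde\rho\in U_2$, and its regret is $\tilde O(\varepsilon)$ by the Lipschitz bound. Given the past, exchangeability yields

$$\mathbb P\big(\rho,\tilde\rho\in U_2,\ \tau<\max\{\rho,\tilde\rho\}\big)\le2\,\mathbb P\big(\rho\in U_2,\ \tau<\tilde\rho\big).$$

Summed over the block, the right side has expectation at most $2^{j+1}\mathbb P(\rho\in U_2)=\tilde O(2^j\varepsilon)$. This case contributes $\tilde O(2^j\varepsilon^2)=\tilde O(1)$.

*Case $\rho\notin U_1$.* Values of $\rho$ with $F(\rho+\varepsilon)\le1/n$ contribute $O(1)$. For the other values, $F(\rho+\varepsilon)\le2F(\rho-\varepsilon)$, since otherwise one of the quantiles would lie within $\varepsilon$ of $\rho$.

Divide these values into $O(\log n)$ groups according to $2^{-l-1}<F(\rho+\varepsilon)\le2^{-l}$. For $\rho$ in group $l$, an accurate task is mixed with conditional probability at least $2^{-l-2}$. The expected number of accurate tasks in the block is thus at most $2^{j+l+2}$.

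Let $s_l=\sup\{s:F(s)\le2^{-l}\}$. Then $\rho+\varepsilon\le s_l$, and left continuity gives $\mathbb P(\tau<s_l)\le2^{-l}$. In an accurate task, a history $h$ can incur regret only if its longest high prefix $h_0$ has $\tau(h_0)<s_l$. This prefix belongs to the reference run. Given the prefix, the remaining observations $\mathbf y'$ in $h$ have density at most $C$ for each query list.

By (3), the conditional expected regret of an accurate task is at most $C\varepsilon\,\nu^{(l)}([\rho-\varepsilon,\rho+\varepsilon])$, where

$$\nu^{(l)}=\mathbb E\Big[\mathbf 1\{\tau<s_l\}\sum_{h_0\text{ in the reference run}}\ \sum_{\text{continuing query lists}}\int_{\|\mathbf y_h\|\le L}\nu_h\,d\mathbf y'\Big].$$

The inner sum includes the empty continuation. This measure does not depend on $\rho$, and its mass is $\tilde O(2^{-l})$. Integrating over the prior, group $l$ contributes

$$\tilde O\big(2^{j+l}\cdot\varepsilon^2\cdot2^{-l}\big)=\tilde O(1).$$

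Summing over groups and blocks completes the proof. $\blacksquare$

## References

[1] Y. Zhang, S. Park, and O. Simeone, "Multi-fidelity Bayesian optimization with across-task transferable max-value entropy search," arXiv:2403.09570, 2024.

[2] Z. Wang and S. Jegelka, "Max-value entropy search for efficient Bayesian optimization," in *Proc. ICML*, 2017.

[3] S. Takeno *et al.*, "Multi-fidelity Bayesian optimization with max-value entropy search and its parallelization," in *Proc. ICML*, 2020.

[4] M. Rothschild, "A two-armed bandit theory of market pricing," *J. Econ. Theory*, vol. 9, 1974.

[5] J. Z. Kolter and A. Y. Ng, "Near-Bayesian exploration in polynomial time," in *Proc. ICML*, 2009.

[6] H. Bastani, M. Bayati, and K. Khosravi, "Mostly exploration-free algorithms for contextual bandits," *Manage. Sci.*, vol. 67, 2021.

[7] D. Russo and B. Van Roy, "Learning to optimize via information-directed sampling," *Oper. Res.*, vol. 66, 2018.

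[8] B. Hao and T. Lattimore, "Regret bounds for information-directed reinforcement learning," in *Proc. NeurIPS*, 2022.

[9] M. Strens, "A Bayesian framework for reinforcement learning," in *Proc. ICML*, 2000.

[10] B. Kveton *et al.*, "Meta-Thompson sampling," in *Proc. ICML*, 2021.

[11] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Ann. Statist.*, vol. 15, 1987.

[12] C. Hvarfner, E. Hellsten, F. Hutter, and L. Nardi, "Self-correcting Bayesian optimization through Bayesian active learning," in *Proc. NeurIPS*, 2023.

[13] P. Mikkola, J. Martinelli, L. Filstroff, and S. Kaski, "Multi-fidelity Bayesian optimization with unreliable information sources," in *Proc. AISTATS*, 2023.

[14] C. Hvarfner, S. Daulton, M. Balandat, and E. Bakshy, "Pitfalls and remedies for multi-task Bayesian optimization," arXiv:2607.09073, 2026.

[15] G. J.-S. Dovonon and J. Zeitler, "Long-run behaviour of multi-fidelity Bayesian optimisation," arXiv:2312.12633, 2023.

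[16] E. Erkip and T. M. Cover, "The efficiency of investment information," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[17] D. Barber and F. Agakov, "The IM algorithm: A variational approach to information maximization," in *Proc. NIPS*, 2003.

[18] J. Bretagnolle and C. Huber, "Estimation des densités: risque minimax," *Z. Wahrsch. Verw. Gebiete*, vol. 47, 1979.
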